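# Polynomial-time likelihood evaluation for typical data in longitudinal latent variable models with invariant binary items

Claude

*Autonomous unpublished manuscript*

## Abstract

With $p$ binary items, $T$ occasions, an autoregressive factor and item-specific random effects, the likelihood of one subject is an integral of dimension $p+T$. We give a deterministic method, Item-Occasion Separation (IOS), that computes its logarithm within $\varepsilon$ in

$$(pT)^{O(1)}\exp\{O(\log^{3/4}(pT/\varepsilon\delta))\}$$

operations. The cost is polynomial in the dimension and grows more slowly than any power of $1/\varepsilon$. The guarantee holds on a set of response patterns of probability at least $1-\delta$, simultaneously for all admissible parameter values, with no relation between $p$ and $T$. For arbitrary patterns, the exponent of the cost is $\min(p,T)^{1/3}$ times logarithmic factors. We assume a logit link, one factor, complete responses and time-invariant item parameters. The parameters must be bounded, the loadings and variances positive and bounded away from zero, and the precision matrix of the factor uniformly diagonally dominant.

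## 1 Introduction

Panel studies of ageing, education and health often put the same questions to each subject on several occasions, in order to follow a trait that cannot be recorded directly. Answers given on the same occasion are associated through the current level of the trait. Answers to the same question are also associated over time, because a subject can find that question persistently easy or difficult.

Dunson (2003) and Cagnone et al. (2009) describe both features within the Generalized Linear Latent Variable Model framework. For binary responses $y_{jt}$, with items $j=1,\dots,p$ and occasions $t=1,\dots,T$, the measurement-invariant version of the model is

$$\Pr(y_{jt}=1\mid z,u)=\psi(\eta_{jt}),\qquad \eta_{jt}=\alpha_{0j}+\alpha_jz_t+u_j,\qquad \psi(\eta)=\frac1{1+e^{-\eta}}.\tag{1}$$

The factor $z$ is a Gaussian Markov process. The effects $u_j\sim N(0,\sigma_{u_j}^2)$ are independent of each other and of $z$. Under local independence, the probability of a response pattern is

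$$f(y;\theta)=E\,e^{-\mathcal L},\qquad \mathcal L=\sum_{j,t}\{\log(1+e^{\eta_{jt}})-y_{jt}\eta_{jt}\},\tag{2}$$

an integral over $q=p+T$ latent variables.

Adaptive Gauss-Hermite quadrature (Rabe-Hesketh et al., 2005) needs a number of nodes that is exponential in $q$. Conditional independence can lower the dimension (Gibbons and Hedeker, 1992; Cai, 2010; Ogden, 2015). In model (1), however, every $u_j$ interacts with every $z_t$, so integrals of dimension at least $\min(p,T)$ remain. Bianconcini, Cagnone and Rizopoulos (2015) found adaptive quadrature infeasible for this model with five items and three occasions. They fitted it with a Dimension Reduction Method (DRM), which combines integrals over low-dimensional sections through the mode. Their error analysis treats $q$ as fixed, so it does not say what accuracy is attainable when $q=p+T$ grows.

Higher-order Laplace approximations in growing dimension are studied by Shun and McCullagh (1995), Ogden (2021), and Katsevich and Katsevich (2026). These expansions are asymptotic and do not guarantee a prescribed accuracy for given $p$ and $T$. Pairwise likelihood (Vasdekis et al., 2012) avoids the integral by changing the criterion. Since the integrand is log-concave, simulation achieves relative error $\varepsilon$ at a cost polynomial in $q$, but of order $\varepsilon^{-2}$ (Lovász and Vempala, 2006). Recent deterministic algorithms cover Gaussian integrals with weak interactions (Barvinok, 2026) and certain discrete spin systems of unbounded degree (Yi, 2026; Yin and Zhang, 2026). We know of no earlier method for (2), deterministic or randomized, with a proven cost that is polynomial in $q$ and subpolynomial in $1/\varepsilon$.

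In this paper, we obtain both properties for typical data, under the parameter restrictions of Section 2. After one unidentified direction is removed, the integrand is close to a short sum of products. Each product has one factor for the items and one for the occasions, and each factor is integrated by successive one-dimensional quadratures. Neither $p$ nor $T$ has to be large, and the loadings do not have to be small. The case $\alpha_j=1$ with independent $z_t$ is the logistic model with two completely crossed random intercepts.

Several ingredients are known. The unidentified direction and its removal are familiar from Gibbs sampling (Vines et al., 1996; Papaspiliopoulos et al., 2020). Local expansions of a pairwise interaction underlie the fast multipole method (Greengard and Rokhlin, 1987). Low rank is exploited for related sums by Barvinok (1996) and Koehler et al. (2022). Our reference distribution is of mean-field type (see Lacker et al., 2024), and our truncation uses weighted degrees, as in Griebel and Oettershagen (2016). The main new work is to show that the remaining interaction is only polylogarithmic in size, whatever the ratio $p/T$, and even at parameter values other than the true one.

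Section 2 presents the method and the main theorems, Section 3 gives the consequences for inference, and Section 4 discusses limitations. The theorems are proved in Appendices A to D.

## 2 Inference based on Item-Occasion Separation (IOS)

Write $N=pT$ and $m=\min(p,T)$. Let $z$ have mean $\mu$ and a tridiagonal precision matrix $(K_{ts})$. For an arbitrary fixed integer $A\ge2$, let $\Theta_A$ be the set of parameters such that

$$|\alpha_{0j}|,|\mu_t|\le A,\qquad \frac1A\le\alpha_j,\sigma_{u_j}\le A,\qquad K_{tt}\le A,\qquad K_{tt}-\sum_{s\ne t}|K_{ts}|\ge\frac1A.\tag{3}$$

Consider a first-order autoregression with coefficient $\phi$, unit innovation variance and initial variance $\sigma_1^2>0$. The last two conditions hold, with $A$ independent of $T$, when $|\phi|<1$ and $\sigma_1^2|\phi|(1-|\phi|)<1$. This includes every stationary process of this form. It also includes the estimates $\phi=0.994$ and $\sigma_1^2=5.715$ of Bianconcini et al. (2015).

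Throughout, $c$ and $C$ are positive constants that depend only on $A$. An operation is an arithmetic operation, a comparison, or the evaluation of an elementary function.

### 2.1 Separation of the multidimensional integral

Put $v_j=-(\alpha_{0j}+u_j)/\alpha_j$, so that $\eta_{jt}=\alpha_j(z_t-v_j)$. The vector $x=(z,v)$ is normal, with mean $x^0$ and a precision matrix that we also call $K$. By (3), $|x_i^0|\le C$, $K_{ii}\le C$, and $K$ is diagonally dominant with margin at least $c$.

The function $\mathcal L$ does not change when a constant is added to all coordinates of $x$. Define

$$g=\frac{K\mathbf 1}{\mathbf 1^\top K\mathbf 1},\qquad \chi=g^\top(x-x^0)=\chi_z+\chi_v,$$

where the last two terms collect the occasions and the items. Then $0<g_i\le C/q$ and $\sum_i g_i=1$. For $0\le\beta\le1$, let

$$V_\beta(x)=\tfrac12(x-x^0)^\top K(x-x^0)+\beta\{\mathcal L(x)+\tfrac12N\chi^2\}.\tag{4}$$

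Under the prior, $\chi$ has variance $1/\mathbf 1^\top K\mathbf 1$. It is uncorrelated with $x-\chi\mathbf 1$, and hence independent of it. Therefore

$$f(y;\theta)=\Big(1+\frac N{\mathbf 1^\top K\mathbf 1}\Big)^{1/2}\frac{|K|^{1/2}}{(2\pi)^{q/2}}\int e^{-V_1(x)}dx.\tag{5}$$

For a positive integer $R$, divide $[-R,R]$ into $4AR$ cells $I$ of length $1/(2A)$, with midpoints $\zeta_I$. For $k\ge0$, define

$$\begin{aligned}U_{I,k}(v)&=\sum_j\frac{\alpha_j(\alpha_j/A)^k}{k!}\,\psi^{(k)}\{\alpha_j(\zeta_I-v_j)\},\\ S_{I,k}(z)&=\sum_t\int_0^{z_t}1_I(\zeta)\{4A(\zeta-\zeta_I)\}^kd\zeta.\end{aligned}\tag{6}$$

Also put $U_0=\sqrt N\chi_v$ and $S_0=\sqrt N\chi_z$. The index $e$ runs over $0$ and the pairs $(I,k)$. Its level $k(e)$ is $0$ in the first case and $k$ in the second.

We have $|\psi^{(k)}|\le k!\,\psi'$ for $k\ge1$. Indeed, by induction, $\psi^{(k)}$ is a combination of the terms $\psi^i(1-\psi)^{k+1-i}$, $1\le i\le k$, whose absolute coefficients sum to at most $k!$. We can therefore expand $\sum_j\alpha_j\psi\{\alpha_j(\zeta-v_j)\}$ in a Taylor series on each cell and integrate from $0$ to $z_t$. On the box $\mathcal B=[-R,R]^q$, this gives

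$$V_\beta(z,v)=V_\beta^z(z)+V_\beta^v(v)+\beta\sum_e4^{-k(e)}U_e(v)S_e(z).\tag{7}$$

Here $V_\beta^z$ is a tridiagonal quadratic function plus $\beta S_0^2/2$, and $V_\beta^v$ is a sum of univariate functions plus $\beta U_0^2/2$.

Like the DRM, we expand around an anchor. Our anchor consists of approximate posterior means $U_e^*$ and $S_e^*$ of the sums $U_e$ and $S_e$. The only part of (7) that still links the items to the occasions is then

$$W=\beta\sum_e4^{-k(e)}(U_e-U_e^*)(S_e-S_e^*).\tag{8}$$

Informally, $U_e$ fluctuates on the scale $\sqrt{p/T}$ and $S_e$ on the scale $\sqrt{T/p}$, so their product stays moderate. The weights $4^{-k}$ then leave few relevant terms in an expansion of $e^{-W}$.

**Theorem 1 (Separation).** *Let $0<\varepsilon,\delta<1/2$ and $L=\log(pT/\varepsilon\delta)$. There is a set $\mathcal Y$ of response patterns, depending only on $A,p,T,L$, that has probability at least $1-\delta$ under every $\theta_0\in\Theta_A$ and has the following property. For every $y\in\mathcal Y$ and every $\theta\in\Theta_A$, there are $r\le\exp(CL^{3/4})$ pairs of complex functions $(f_k^z,f_k^v)$ such that*

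$$\int\Big|e^{-V_1(z,v)}-\sum_{k=1}^rf_k^z(z)f_k^v(v)\Big|\,dz\,dv\le\varepsilon\int e^{-V_1}.$$

The number of terms is smaller than any fixed positive power of $pT/\varepsilon\delta$ once this ratio is large.

### 2.2 Computation of the likelihood

The terms of the expansion are explicit once the anchor is known. IOS finds the anchor by continuation in $\beta$.

1. Compute the required means at $\beta=0$, where items and occasions are independent.
2. Increase $\beta$ by a small step, and use the previous means as the anchor.
3. Integrate the separated expansion term by term, obtaining the normalizing constant and new means.
4. Repeat steps 2 and 3 until $\beta=1$, and apply (5).

**Theorem 2 (Typical patterns).** *In the setting of Theorem 1, for every $y\in\mathcal Y$ and every $\theta\in\Theta_A$, IOS deterministically computes $\tilde f(y;\theta)$ with*

$$|\log\tilde f(y;\theta)-\log f(y;\theta)|\le\varepsilon$$

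*in at most $(pT)^{c_0}\exp(CL^{3/4})$ operations. The exponent $c_0$ is an absolute constant.*

With a larger box and more terms, the same method handles all patterns.

**Theorem 3 (Arbitrary patterns).** *For every $y\in\{0,1\}^{p\times T}$, every $\theta\in\Theta_A$ and $0<\varepsilon<1/2$, the same accuracy is achieved deterministically in at most $\exp\{Cm^{1/3}\log^3(pT/\varepsilon)\}$ operations.*

## 3 Statistical properties of the IOS-based estimators

For a sample of $n$ subjects, let $\ell(\theta)=\sum_{l=1}^n\log f(y_l;\theta)$. Define $\tilde\ell$ by applying Theorem 2 to each subject, with $\varepsilon/n$ and $\delta/n$ in place of $\varepsilon$ and $\delta$.

**Proposition 1 (Uniform accuracy).** *If the sample is generated by some $\theta_0\in\Theta_A$, then with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta_A}|\tilde\ell(\theta)-\ell(\theta)|\le\varepsilon.$$

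*One evaluation of $\tilde\ell$ takes at most $n(pT)^{c_0}\exp\{C\log^{3/4}(npT/\varepsilon\delta)\}$ operations.*

This follows from a union bound over subjects, since $\mathcal Y$ does not depend on $\theta$.

**Proposition 2 (Agreement with maximum likelihood).** *On the event of Proposition 1, likelihood ratio statistics between subsets of $\Theta_A$ change by at most $4\varepsilon$ when $\tilde\ell$ replaces $\ell$. If $\tilde\theta$ maximizes $\tilde\ell$ over $\Theta\subseteq\Theta_A$ to within $\varepsilon$, it maximizes $\ell$ to within $3\varepsilon$. Suppose also that a maximizer $\hat\theta$ of $\ell$ over $\Theta$ satisfies, for some norm and some $\lambda>3\varepsilon$,*

$$\ell(\hat\theta)-\ell(\theta)\ge\lambda\min(1,\|\theta-\hat\theta\|^2),\qquad\theta\in\Theta.$$

*Then $\|\tilde\theta-\hat\theta\|\le(3\varepsilon/\lambda)^{1/2}$.*

Each assertion follows because every value and every supremum of the log-likelihood changes by at most $\varepsilon$. With $\varepsilon=\delta=(npT)^{-1}$, the numerical error vanishes however $p$ and $T$ behave as $n$ grows. The cost per subject is then $(pT)^{c_0}(npT)^{o(1)}$.

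## 4 Conclusions

The dependence graph of model (1) does not permit an exact elimination of variables in low dimension. Under (3), its likelihood can nevertheless be evaluated for typical data at polynomial cost in $p$ and $T$, with an error that falls faster than any power of the work. Measurement invariance and the canonical link make this possible, because they let the items and occasions interact only through the sums in (7).

These are complexity results. The constants and the exponent $c_0$ from our proof are large, and we have not implemented the method. We make no claim that it is faster than the DRM at the sizes of current applications. The theorems concern the evaluation of the likelihood, and do not bound the cost of its global maximization.

We have not proved a polynomial bound for every response pattern. Unit roots, several factors, arbitrary missing responses, other links and freely time-varying item parameters are also outside our results.

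## Appendix A. Typical response patterns

We may enlarge $L$ to an integer that exceeds any required constant depending on $A$, since this only changes $C$ in the theorems. We have $L\ge\log N$. Exponents written $O(1)$ are absolute, and $a=1/A$.

We use three standard facts.

(i) If a density is proportional to $e^{-V}$, with $V$ smooth and $H=\nabla^2V\succeq cI$, then $Ee^{s(h-Eh)}\le e^{s^2/(2c)}$ for every 1-Lipschitz $h$ (Bakry et al., 2014, Chapter 5).

(ii) For such a density, $\operatorname{Var}h\le E|\nabla h|_H^2$, where $|\nabla h|_H^2=\nabla h^\top H^{-1}\nabla h$ (Brascamp and Lieb, 1976). As in Aida and Stroock (1994), this implies

$$\|h-Eh\|_\tau\le2\tau\,\big\||\nabla h|_H\big\|_\tau,\qquad\tau\ge2,\tag{9}$$

for Lipschitz $h$. To see this, give $h$ median zero and apply the inequality to $\operatorname{sign}(h)|h|^{\tau/2}$. That function has median zero, so its second moment is at most twice its variance. Hölder's inequality then gives (9).

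(iii) If $S$ is a sum of independent indicators, exponential Markov inequalities give

$$\Pr(S\le ES/2-\tau)\le e^{-\tau},\qquad\Pr(S\ge2ES+\tau)\le e^{-\tau}.\tag{10}$$

**Lemma 1.** *In the setting of (i), suppose that $0\le h_i\le1$ and $|h_i'|\le Ch_i$. Put $h=\{1+\sum_ih_i(x_i)\}^{1/2}$. For $\tau\ge1$, we have $\|h-Eh\|_\tau\le C\sqrt\tau$. With probability at least $1-e^{-3\tau}$,*

$$\sum_ih_i(x_i)\le2E\sum_ih_i(x_i)+C\tau.$$

*Proof.* We have $|\nabla h|^2\le C\sum_ih_i^2/h^2\le C$. Both claims follow from (i). ∎

Call each item or occasion a *site*. The sites form two *sides*, and the *short* side has $m$ sites. A site $i$ has $n_i$ responses, where $n_i\ge m$ is the size of the opposite side. Put

$$\rho_i=\frac{1+\min(\text{number of zeros at }i,\ \text{number of ones at }i)}{n_i}.$$

For a constant $B\ge1$, let $\mathcal Y$ consist of the patterns with the following properties.

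- **(R1)** Every site has $\rho_i\ge e^{-B\sqrt L}$.
- **(R2)** For each $s>0$, the proportion of either side with $\rho_i\le s$ is at most $B(s^{8A^2}+L/m)$.
- **(R3)** For each $s\in(0,1]$, every subtable with at least $sp$ items and $sT$ occasions contains at least $(s^3/B-BL/m)N$ zeros, and at least that many ones.

**Lemma 2.** *For a sufficiently large $B=B(A)$, we have $\Pr(y\in\mathcal Y)\ge1-e^{-L}$ under every $\theta_0\in\Theta_A$.*

*Proof.* By (i), $\max_i|x_i|\le C\sqrt L$ except with probability $e^{-3L}$. Apply Lemma 1 on each side to $h_i(x)=\min\{1,e^{16A^3(|x|-r)}\}$, for the integers $0\le r\le C\sqrt L$. Except with probability $CLe^{-3L}$, the proportion of either side with $|x_i|>r$ is at most

$$C(e^{-16A^3r}+L/m)\qquad\text{for all }r\ge0.\tag{11}$$

Fix such an $x$. The responses are independent, and each takes either value with probability at least $\frac12e^{-A|z_t|-A|v_j|}$.

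Apply (10) with $\tau=4L$. Both response counts at every site are then at least $n_ie^{-C\sqrt L}-4L$. Hence $\rho_i\ge e^{-C\sqrt L}/(4L)$, which gives (R1).

Conditions (R2) and (R3) are vacuous if $m\le BL$. Otherwise, by (11), at least half of each side has $|x_i|\le C$.

For (R2), it suffices to consider dyadic $s\in[1/N,c]$. A site with $|x_i|\le r$ has both expected counts at least $cn_ie^{-Ar}$. Choose $r$ so that $ce^{-Ar}=4\sqrt s$. The event $\rho_i\le s$ requires $n_i\ge1/s$, so for such a site its probability is at most

$$2e^{-n_i\sqrt s}\le2e^{-1/\sqrt s}\le Cs^{8A^2}.$$

These events are independent within a side. Count them by (10) with $\tau=3L$, and count the sites with $|x_i|>r$ by (11). This gives (R2).

For (R3), we may assume $s^3>B^2L/m$. By (11), there is an $r$ with $e^{-2Ar}\ge cs$ such that at most a proportion $s/2$ of either side has $|x_i|>r$. Both expected counts in the subtable are then at least $cs^3N$. Apply (10) with $\tau=q+3L\le5LN/m$, and take a union bound over the $2^q$ subtables.

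The total failure probability is at most $CLe^{-3L}\le e^{-L}$. ∎

## Appendix B. Location of the posterior

Fix $\theta\in\Theta_A$ and $0<\beta\le1$. Expectations now refer to $\pi_\beta\propto e^{-V_\beta}$, which satisfies (i). Put

$$\bar x=Ex,\qquad X=\max_i|\bar x_i|,\qquad M=\beta m.$$

The independence used for (5) also gives $E\chi=0$.

Define $F_{tj}=-F_{jt}=\alpha_j\{y_{jt}-E\psi(\eta_{jt})\}$. The identity $E\nabla V_\beta=0$ reads

$$[K(\bar x-x^0)]_i=\beta\sum_{i'}F_{ii'},\tag{12}$$

where $i'$ runs over the opposite side. Say that $t$ *loses* to $j$ if $y_{jt}=0$, and that $j$ loses to $t$ otherwise. Since $\psi(\eta)\le\min(1,e^\eta)$ and $1-\psi(\eta)=\psi(-\eta)$, fact (i) gives

$$F_{ii'}\le Ce^{-a(\bar x_i-\bar x_{i'})_+}-a\,1\{i\text{ loses to }i'\}.\tag{13}$$

Using (13) for either $F_{ii'}$ or $F_{i'i}$, we obtain, for either sign $\varsigma=\pm1$,

$$a(n_i\rho_i-1)+\frac\varsigma\beta[K(\bar x-x^0)]_i\le C\sum_{i'}e^{-a\{\varsigma(\bar x_i-\bar x_{i'})\}_+}.\tag{14}$$

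**Lemma 3.** *Suppose that $D\ge1$ and that $\rho_i\ge e^{-D}$ for all $i$. Define*

$$\omega(r)=\beta\sum_{i\ \mathrm{short}}e^{-\frac a4||r|-|\bar x_i||},\qquad\Omega=\int_{X/2}^\infty\omega(r)\,dr.$$

*Then $X\le CD$ or $X^3\le CD\Omega$. In particular,*

$$X\le C\{D+(DM)^{1/3}\}.\tag{15}$$

*Proof.* Assume $X\ge C_1D$, where $C_1$ will be chosen last, and put $D'=C_2D$.

*Many sites are near the extreme.* Suppose that $|\bar x_i|\ge X-D'$, and let $\varsigma$ be the sign of $\bar x_i$. Diagonal dominance gives

$$\varsigma[K(\bar x-x^0)]_i\ge cX-CD'-C\ge1.$$

The left side of (14) is thus at least $an_ie^{-D}$. For $C_2$ large, it follows that a proportion at least $ce^{-D}$ of the opposite side has $|\bar x_{i'}|>|\bar x_i|-D'$. Apply this first to a site attaining $X$, and then to one of the sites obtained. At least $ce^{-D}q$ sites therefore satisfy $|\bar x_i|\ge X-2D'\ge3X/4$.

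*A test function.* For a small constant $c_1$, put

$$\kappa(r)=\min\Big\{\frac a8,\frac{c_1X}{\omega(r)}\Big\},\qquad\Xi(r)=\int_0^r\kappa,\qquad\varphi=\sinh\Xi,\qquad\Sigma=\sum_i\cosh\Xi(\bar x_i).$$

The function $\varphi$ is odd and increasing. Since $\log\omega$ is $a/4$-Lipschitz, $\log\varphi'$ is $3a/8$-Lipschitz. Hence

$$e^{-a|r-r'|}|\varphi(r)-\varphi(r')|\le C\varphi'(r)e^{-a|r-r'|/4}.$$

Multiply (12) by $\varphi(\bar x_i)$ and sum over $i$. By antisymmetry and (13), the right side is at most

$$C\sum_{i\ \mathrm{long}}\varphi'(\bar x_i)\omega(\bar x_i)\le Cc_1X\Sigma.$$

On the left side, use diagonal dominance and the inequality $|r\varphi(r')|+|r'\varphi(r)|\le r\varphi(r)+r'\varphi(r')$. The result is

$$\sum_i(c|\bar x_i|-C)|\varphi(\bar x_i)|\le Cc_1X\Sigma.\tag{16}$$

Suppose that $\Xi(3X/4)-\Xi(X/2)\ge C_3D$, with $C_3$ large. The first part of the proof then gives $\Sigma\ge2q\cosh\Xi(X/2)$. Consequently,

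$$\sum_{|\bar x_i|\ge X/2}|\varphi(\bar x_i)|\ge\Sigma-q\cosh\Xi(X/2)\ge\Sigma/2.$$

The left side of (16) is then at least $(cX/4-C)\Sigma$. For $c_1$ small and $C_1$ large, this is a contradiction.

Thus $\int_{X/2}^{3X/4}\kappa<C_3D$. On at least half of this interval, $\omega\le8\Omega/X$, so

$$\frac X8\min\Big\{\frac a8,\frac{c_1X^2}{8\Omega}\Big\}<C_3D.$$

This proves the alternative. Finally, $\Omega\le CM$ gives (15). ∎

The next lemma bounds fitted parameters through the margins of the table, in the spirit of Chatterjee et al. (2011). Let $b$ be a median of the $\bar v_j$. Let $G(r)$ be the larger, over the two sides, of the proportions of sites with $|\bar x_i-b|>r$.

**Lemma 4.** *If $y\in\mathcal Y$, then $X\le C\sqrt L$. There is also a constant $C_*$ such that, when $M\ge C_*L$,*

$$G(r)\le C(e^{-3Ar}+L/M),\qquad r\ge0.\tag{17}$$

*Proof.* Take $D=B\sqrt L$. If $M\le C_*L$, the claim follows from (15). Otherwise, put $\epsilon_0=L/M$. By (15), $X\le CL^{1/6}M^{1/3}$, so $(1+X)/M\le C\epsilon_0^{2/3}$. Dividing (14) by $n_i$ shows that

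$$|\bar x_i-b|>2r\quad\Longrightarrow\quad\rho_i\le C\{G(r)+e^{-ar}+\epsilon_0^{2/3}\}.\tag{18}$$

By (R2), there is a constant $C_4\ge1$, independent of $C_*$, such that

$$G(2r)\le C_4\{G(r)^3+e^{-8Ar}+\epsilon_0\}.\tag{19}$$

*Starting the recursion.* Convexity and integration by parts give

$$V_\beta(\bar x)\le EV_\beta\le V_\beta(x^0)+E\{\nabla V_\beta^\top(x-x^0)\}=V_\beta(x^0)+q.$$

Since $q\le2\beta N/M$, it follows that $\mathcal L(\bar x)\le CN$.

Fix $s\le1/4$, and take $C_*$ large in terms of $s$. By (R3), every subtable with both proportions at least $s$ contains at least $cs^3N$ zeros and that many ones. Suppose that a proportion $s$ of the occasions has $\bar z_t>b+r$. Pair these occasions with the items that have $\bar v_j\le b$. Each zero in this subtable contributes at least $ar$ to $\mathcal L(\bar x)$, so $r\le C/s^3$.

The lower tail is treated in the same way, using ones. Pairing outlying items with the central half of the occasions then treats the items. Hence $G(C/s^3)\le2s$.

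*Iteration.* Put $c_2=(9C_4)^{-1/2}$. Choose a constant $r_0$ such that $G(r_0)\le c_2/e$ and $10C_4e^{-2Ar_0}\le1$. Take $C_*$ large enough that $72C_4^3\epsilon_0^2\le1$. For $r\in[r_0,2r_0]$, induction in (19) gives

$$G(2^kr)\le c_2e^{-3^k}+e^{-3A2^kr}+2C_4\epsilon_0.$$

Since $e^{-3^k}\le Ce^{-6A2^kr_0}$, this proves (17).

*The range.* The identity $E\chi=0$ says that $g^\top\bar x=g^\top x^0$. Therefore

$$|b|\le C+C\int_0^{2X}G(r)\,dr\le C+C\epsilon_0X\le C\sqrt L.$$

If $\epsilon_0^{2/3}\le c_3e^{-D}$ for a small constant $c_3$, then (17), (18) and (R1) give $|\bar x_i-b|\le CD$ for all $i$.

Otherwise $M\le e^{CD}$. Suppose that $X$ exceeds a large multiple of $D$, so that $X\ge8|b|$. Splitting the short side at $|\bar x_i|=X/4$ gives

$$\Omega\le CM\{G(X/8)+e^{-aX/16}\}\le CL.$$

Lemma 3 now yields $X\le C\sqrt L$. ∎

From now on, we treat two cases together:

$$\begin{array}{lll}y\in\mathcal Y:&\Lambda=L,&R=\lceil C\sqrt L\,\rceil;\\ y\text{ arbitrary}:&\Lambda=L+m,&R=\lceil C\{L+(mL)^{1/3}\}\rceil.\end{array}\tag{20}$$

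In the second case, (15) applies with $D=L$, because $\rho_i\ge1/N$. In both cases $R\le C\Lambda$. Fact (i) gives $\pi_\beta(\mathcal B^c)\le e^{-2L}$ for every $\beta$.

## Appendix C. Fluctuations of the interaction

Put $w_{jt}=\psi'(\eta_{jt})$, which lies between $\frac14e^{-|\eta_{jt}|}$ and $e^{-|\eta_{jt}|}$. The Hessian of $V_\beta$ at $x$ is the quadratic form

$$H(\xi)=\xi^\top K\xi+\beta\sum_{j,t}\alpha_j^2w_{jt}(\xi_t-\xi_j)^2+\beta N(g^\top\xi)^2.$$

We compare it with a form that has no interaction between the sides:

$$\Delta(\xi)=|\xi|^2+\beta\sum_{j,t}w_{jt}(\xi_t^2+\xi_j^2)+\beta N\Big\{\Big(\sum_tg_t\xi_t\Big)^2+\Big(\sum_jg_j\xi_j\Big)^2\Big\}.$$

Let $\gamma(x)$ be the least number such that $\Delta\le\gamma H$.

**Lemma 5.** *In either case of (20), $\pi_\beta(\gamma>C\tau)\le e^{-\tau}$ for every $\tau\ge\Lambda$.*

*Proof.* For each pair $(j,t)$, it suffices to control one of the two squares in $\Delta$, since $H$ controls the squared difference. Choosing the site on the long side, and using $N/q\le m$, gives $\gamma\le C(1+M)$ everywhere. It remains to consider $y\in\mathcal Y$ and $M\ge C'\tau$, for a large constant $C'$.

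Put $d_i=|x_i-b|$. Apply Lemma 1 to $\min\{1,e^{4A(d_i-r)}\}$ for the integers $0\le r\le\lceil\log M\rceil$, and bound the expectations by (i) and (17). With probability at least $1-e^{-\tau}$, the proportion of either side with $d_i>r$ is at most

$$C(e^{-3Ar}+\tau/M)\qquad\text{for all }r\ge0.\tag{21}$$

Fix such an $x$. At least half of each side has $d_i\le C$; call these sites central. Define

$$\lambda_j=\beta Te^{-\alpha_jd_j},\qquad\lambda_t=\beta pe^{-Ad_t}.$$

Let $\xi_*$ and $\xi_{**}$ be the averages of $\xi$ over the central occasions and the central items. Apply Jensen's inequality to the pairs that contain a central site. This gives

$$\sum_j\lambda_j(\xi_j-\xi_*)^2+\sum_t\lambda_t(\xi_t-\xi_{**})^2+\beta N(\xi_*-\xi_{**})^2\le CH(\xi).$$

Since $\sum_i\lambda_i\le2\beta N$, we may replace $\xi_{**}$ by $\xi_*$ in the second sum. Central sites have $\lambda_i\ge c$, and $|\xi|^2\le CH(\xi)$, so $q\xi_*^2\le CH(\xi)$. Hence

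$$\sum_i(1+\lambda_i)(\xi_i-\xi_*)^2\le CH(\xi).$$

As $\lambda_i\ge Me^{-Ad_i}$, the Cauchy-Schwarz inequality and (21) give

$$\beta N\Big(\sum_ig_i|\xi_i-\xi_*|\Big)^2\le\frac Cq\sum_i\min(M,e^{Ad_i})\,H(\xi)\le C\tau H(\xi).$$

The last term of $H$ now gives $\beta N\xi_*^2\le C\tau H(\xi)$. It follows that the last term of $\Delta$ is at most $C\tau H(\xi)$, and that

$$\sum_i(\lambda_i+\tau)\xi_i^2\le C\tau H(\xi).$$

To finish, we assign each pair $(j,t)$ to one of its sites so that the total of $\beta w_{jt}$ assigned to site $i$ is at most $C(\lambda_i+\tau)$.

- If $T\le p$, assign every pair to its item. Since $\alpha_j\le A$, integrating (21) gives $\beta\sum_t\min\{1,e^{-\alpha_j(d_j-d_t)}\}\le C(\lambda_j+\tau)$.
- If $p<T$, assign the pair to $j$ when $d_j\le d_t/2$. Then $w_{jt}\le e^{-\alpha_jd_j}$, so the total at $j$ is at most $\lambda_j$. Assign the other pairs to $t$. By (21), the total at $t$ is at most $C\beta p(e^{-3Ad_t/2}+\tau/M)\le C(\lambda_t+\tau)$. ∎

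For each cell, put

$$w_{jI}=\psi'\{\alpha_j(\zeta_I-v_j)\},\qquad P_I=\sum_jw_{jI},\qquad T_I=\sum_t\operatorname{sech}\{A(z_t-\zeta_I)\}.$$

Define scales by $s_0=1$ and

$$s_{I,k}=\frac{E(1+\beta T_I)^{1/2}}{E(1+\beta P_I)^{1/2}}.$$

**Lemma 6.** *In either case of (20), for every $e$ and every $\tau\ge\Lambda$,*

$$\|\sqrt\beta\,s_e(U_e-EU_e)\|_\tau+\|\sqrt\beta\,s_e^{-1}(S_e-ES_e)\|_\tau\le C\{k(e)+1\}\tau^3.$$

*Proof.* From (6), almost everywhere,

$$|\partial_jU_{I,k}|\le C(k+1)w_{jI},\qquad|\partial_tS_{I,k}|\le1_I(z_t).$$

Since $\log\psi'$ is 1-Lipschitz, $w_{jt}\ge w_{jI}e^{-A|z_t-\zeta_I|}$. Thus

$$1+\beta\sum_tw_{jt}\ge\tfrac12w_{jI}(1+\beta T_I),\qquad1+\beta\sum_jw_{jt}\ge c(1+\beta P_I)\quad\text{if }z_t\in I.$$

The form $\Delta$ dominates the diagonal form whose entries are these left sides. Also, at most $CT_I$ occasions have $z_t\in I$. Therefore

$$\beta|\nabla U_{I,k}|_H^2\le C\gamma(k+1)^2\frac{1+\beta P_I}{1+\beta T_I},\qquad\beta|\nabla S_{I,k}|_H^2\le C\gamma\frac{1+\beta T_I}{1+\beta P_I}.$$

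The last term of $\Delta$ bounds the corresponding quantities for $e=0$ by $\gamma$.

Let $h$ be $(1+\beta P_I)^{1/2}$ or $(1+\beta T_I)^{1/2}$. Since $h\ge1$, both $h/Eh$ and $Eh/h$ are at most $1+|h-Eh|$. By Lemma 1, their norms of order $3\tau$ are at most $C\sqrt\tau$. Lemma 5 gives the same bound for $\sqrt\gamma$. The claim follows from (9) and Hölder's inequality. ∎

## Appendix D. Proofs of Theorems 1 to 3

Put $J=200L$, and let $\tilde V_\beta$ be (7) with the levels above $J$ omitted. Since $|U_{I,k}|\le Ap$ and $|S_{I,k}|\le T$, we have

$$|\tilde V_\beta-V_\beta|\le CNR4^{-J}\le e^{-2L}\quad\text{on }\mathcal B.$$

Let $\tilde Z_\beta=\int_{\mathcal B}e^{-\tilde V_\beta}$. Write $\tilde\pi$ for the corresponding density on $\mathcal B$, and $\tilde E$ for its expectation. Then $\tilde\pi\le2\pi_\beta$ and

$$\int|e^{-V_\beta}-1_{\mathcal B}e^{-\tilde V_\beta}|\le Ce^{-2L}\int e^{-V_\beta}.\tag{22}$$

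All sums over $e$, including (8), now stop at level $J$.

The *tracked statistics* are $U_e$, $S_e$, $P_I$ and $T_I$. Put $N_*=N\Lambda^3\le e^{5L}$. This number bounds how many tracked statistics there are, their absolute values on $\mathcal B$, and $|\partial_\beta\tilde V_\beta|$ on $\mathcal B$. An *anchor* is a list $U_e^*,S_e^*,P_I^*,T_I^*$ within $N_*^{-3}$ of their means under $\tilde\pi$.

### D.1 The separated expansion

**Lemma 7.** *In either case of (20), an anchor determines an explicit sum of at most*

$$r_*=\exp\{C(R\log^2\Lambda+\sqrt{RL})\}$$

*products of a function of $z$ and a function of $v$, whose $L^1(\mathcal B)$ distance from $e^{-\tilde V_\beta}$ is at most $e^{-30L}\tilde Z_\beta$.*

*Proof.* **Step 1: normalization.** Put $s_0^*=1$ and

$$s_{I,k}^*=\Big(\frac{1+\beta T_I^*}{1+\beta P_I^*}\Big)^{1/2}.$$

For either function $h\ge1$ in the proof of Lemma 6, Lemma 1 and $\tilde\pi\le2\pi_\beta$ give $|(\tilde Eh^2)^{1/2}-Eh|\le C$. Hence $c\le s_e^*/s_e\le C$. Define

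$$\hat U_e=\sqrt\beta\,2^{-k(e)}s_e^*(U_e-U_e^*),\qquad\hat S_e=\sqrt\beta\,2^{-k(e)}(S_e-S_e^*)/s_e^*,$$

so that $W=\sum_e\hat U_e\hat S_e$. By Lemma 6, for $\tau\ge\Lambda$ these variables have $L^\tau(\tilde\pi)$ norms at most $C\tau^32^{-k(e)/2}$.

Put $Y_U=\max_e2^{k(e)/4}|\hat U_e|$, and define $Y_S$ likewise. Both have norm at most $CR\tau^3$. Consequently,

$$\tilde\pi(Y_U>\tau^5)\le e^{-\tau},\qquad\tilde\pi(Y_S>\tau^5)\le e^{-\tau},\qquad\tilde E|W|\le C\Lambda^7.\tag{23}$$

**Step 2: the reference distribution.** The function $\tilde V_\beta-W$ is a function of $z$ plus a function of $v$. It defines a product density $Q=Q_zQ_v$ on $\mathcal B$, with

$$\tilde\pi=Qe^{-W}/Z',\qquad Z'=E_Qe^{-W}.$$

We claim that the marginals satisfy

$$Q_v\le e^{\Lambda^8}\tilde\pi_v,\qquad Q_z\le e^{\Lambda^8}\tilde\pi_z.\tag{24}$$

Suppose first that the anchor is exact. Put $Z(z)=E_{Q_v}e^{-W}$, so that $\tilde\pi(v\mid z)=Q_v(v)e^{-W}/Z(z)$. For fixed $v$, the mean of $W$ under $\tilde\pi_z$ is zero. Jensen's inequality gives

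$$\tilde\pi_v(v)\ge Q_v(v)\exp\{-\tilde E\log Z(z)\}.$$

The average Kullback-Leibler divergence of $\tilde\pi(\cdot\mid z)$ from $Q_v$ equals $-\tilde EW-\tilde E\log Z(z)$ and is nonnegative. Thus $\tilde E\log Z(z)\le C\Lambda^7$. An inexact anchor changes $\log Q_v$ by at most $2/N_*$. This proves the first bound in (24), and the second is symmetric.

By (23) and (24), $E_QY_U$ and $E_QY_S$ are at most $C\Lambda^{40}$. Independence and Jensen's inequality then give

$$Z'\ge e^{-E_Q|W|}\ge e^{-\Lambda^{82}}.\tag{25}$$

Set $b_1=\Lambda^{10}$ and $b_2=\Lambda^{500}$, and let $\mathcal G=\{Y_U\le b_2,\ Y_S\le b_2\}$. Then

$$\tilde\pi\{\max(Y_U,Y_S)>b_1\}\le2e^{-\Lambda^2},\qquad Q(\mathcal G^c)\le2e^{\Lambda^8-\Lambda^{100}}.\tag{26}$$

**Step 3: high levels.** Choose $0\le k_0\le C\log\Lambda$ such that $b_2^2\sum_{k(e)>k_0}2^{-k(e)/4}\le1$. Let $W_+$ be the part of $W$ with levels above $k_0$. For multi-indices $\nu$ on these levels, put

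$$\Pi=\sum_{\nu:\ \sum_ek(e)\nu_e\le J}\ \prod_e\frac{(-\hat U_e\hat S_e)^{\nu_e}}{\nu_e!}.$$

On $\mathcal G$, we have $\sum_{k(e)>k_0}2^{k(e)/4}|\hat U_e\hat S_e|\le1$. Multiply each omitted term of the exponential series by $2^{(\sum_ek(e)\nu_e-J)/4}\ge1$ and sum the absolute values. This gives

$$|\Pi-e^{-W_+}|\le3\cdot2^{-J/4}\le9\cdot2^{-J/4}e^{-W_+}\quad\text{on }\mathcal G.\tag{27}$$

Everywhere on $\mathcal B$, we have $|\Pi|\le3(CN_*^3)^J\le e^{CL^2}$.

There are $4AR$ indices at each positive level. For every $s>0$, the number of terms in $\Pi$ is therefore at most

$$e^{sJ}\prod_{k\ge1}(1-e^{-sk})^{-4AR}\le\exp(sJ+8AR/s).$$

Optimizing over $s$ gives the bound $\exp(C\sqrt{RL})$.

**Step 4: low levels.** Let $\vartheta$ be the convolution of the indicator of $[-3b_1/2,3b_1/2]$ with $b_2$ uniform densities on $[-b_1/(2b_2),b_1/(2b_2)]$. This spline takes values in $[0,1]$, equals one on $[-b_1,b_1]$, and vanishes outside $[-2b_1,2b_1]$. Its $i$th derivative is bounded by $(2b_2/b_1)^i$ for $i\le b_2$.

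Extend $\vartheta(u)\vartheta(s)e^{-us}$ periodically from $[-b_2,b_2]^2$. Its derivative of order $b_2$ in either variable is at most $e^{4b_1^2}(4b_2)^{b_2}$ in absolute value. Its Fourier coefficient at $\mathbf k\in\mathbb Z^2\setminus\{0\}$ is therefore bounded by

$$e^{4b_1^2}\Big(\frac{4b_2^2}{\pi|\mathbf k|_\infty}\Big)^{b_2}.$$

Let $\mathcal T(u,s)$ be its trigonometric interpolant of degree $6b_2^2$ in each variable. The uniform error is at most twice the absolute sum of the omitted coefficients, and hence at most $e^{-b_2/2}$. Define

$$\hat F=\Pi\prod_{k(e)\le k_0}\mathcal T(\hat U_e,\hat S_e).$$

There are at most $CR\log\Lambda\le\Lambda^2$ trigonometric factors, each with $\Lambda^{O(1)}$ terms. Thus $\hat F$ is a sum of at most $r_*$ products of the required kind, and $|\hat F|\le e^{\Lambda^{23}}$ on $\mathcal B$.

All the cutoffs equal one when $\max(Y_U,Y_S)\le b_1$. Combining the interpolation error with (26) and (27) gives

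$$E_Q|\hat F-e^{-W}|\le Z'\{2e^{-\Lambda^2}+9\cdot2^{-J/4}\}+e^{\Lambda^{23}}\{e^{-b_2/2}+Q(\mathcal G^c)\}.$$

By (25) and (26), this is at most $e^{-30L}Z'$. The required approximation is $e^{-(\tilde V_\beta-W)}\hat F$. ∎

*Proof of Theorem 1.* Take the set $\mathcal Y$ of Lemma 2 and the first case of (20). Then $r_*\le\exp(CL^{3/4})$. Apply Lemma 7 with $\beta=1$ and the exact anchor, extend the functions by zero outside the box, and use (22). ∎

### D.2 Integration and continuation

**Lemma 8.** *Given an anchor, the integral of the approximation in Lemma 7 can be computed within $e^{-30L}\tilde Z_\beta$ in $(N\Lambda r_*)^{O(1)}$ operations. The same holds for its product with any tracked statistic.*

*Proof.* Consider the occasion factor of one term. It is the product of $e^{-\beta S_0^2/2}$, complex weights depending on one or two consecutive coordinates, and a monomial in additive statistics.

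The absolute sum of all coefficients, the integrands and $1/\tilde Z_\beta$ are each at most $\exp\{(N\Lambda)^{O(1)}\}$. It therefore suffices to obtain absolute accuracy $\exp\{-(N\Lambda)^{O(1)}\}$ in each factor. Since $|S_0|\le N_*$, we can replace $e^{-\beta S_0^2/2}$ by a Taylor polynomial of degree $(N\Lambda)^{O(1)}$.

In each coordinate and on each cell, use Fejér's quadrature rule with $d$ nodes. Its weights are positive, and it is exact for polynomials of degree below $d$. With the other coordinates real, the integrand extends analytically from the cell to the disc of radius $1/(2A)$ about its midpoint. Its modulus there is at most $\exp\{(N\Lambda)^{O(1)}\}$. For this bound, note that $|4A(\zeta-\zeta_I)|^k\le2^k$ on the disc, and that each such term in an exponent carries a factor $2^{-k}$ or $4^{-k}$.

The radius of the disc is twice the half-length of the cell. Taylor approximation, applied one coordinate at a time, thus bounds the error of the product rule by $\exp\{(N\Lambda)^{O(1)}\}2^{-d}$. Hence $d=(N\Lambda)^{O(1)}$ suffices.

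The product rule need not be enumerated. Introduce a formal variable $\xi_i$ for each additive statistic $\sum_th_{it}(z_t)$ in the monomial. Multiply the weight at occasion $t$ by $\exp\{\sum_i\xi_ih_{it}(z_t)\}$. The desired moment is a coefficient of the resulting sum, multiplied by factorials. Sum out $z_1,z_2,\dots$ in turn, storing a truncated power series at each node of the current coordinate.

The required exponents form a downward closed set. They consist of the multi-indices of Step 3, polynomially many powers of $S_0$, and at most one extra tracked statistic. This set has at most $(N\Lambda)^{O(1)}r_*$ elements, which gives the stated cost. The item factor is treated identically, with no links between consecutive coordinates. Finally, take the real part of the total. ∎

*Proof of Theorems 2 and 3.* At $\beta=0$ there is no interaction, and the recursion of Lemma 8 directly computes all tracked means within $N_*^{-4}$.

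Increase $\beta$ in steps of $N_*^{-6}$. The derivative of a tracked mean is minus its covariance with $\partial_\beta\tilde V_\beta$, and so is at most $N_*^2$ in absolute value. Means known within $N_*^{-4}$ at one step are therefore correct within $2N_*^{-4}\le N_*^{-3}$ at the next. They form an anchor.

Lemmas 7 and 8 then give $\tilde Z_\beta$ with relative error at most $2e^{-30L}$. They also give the new means with error at most $CN_*e^{-30L}\le N_*^{-4}$. Thus errors do not accumulate along the path.

At $\beta=1$, equations (22) and (5) give $\log f(y;\theta)$ within $Ce^{-2L}\le\varepsilon$. The total number of operations is

$$(N\Lambda)^{O(1)}\exp\{C(R\log^2\Lambda+\sqrt{RL})\}.$$

In the first case of (20), this is at most $N^{c_0}\exp(CL^{3/4})$. In the second case, take $L=\log(N/\varepsilon)$. Then $R\le Cm^{1/3}L$ and $\log\Lambda\le CL$, so the cost is at most $\exp(Cm^{1/3}L^3)$. ∎
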